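# A Short Hardness Proof for Integer Network Flows with Bridge Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *Bridge Problem*, the capacity of an arc bounds the total flow that is on the arc at any moment. Kinscherff and Hamacher [KH17] showed that the integer version is strongly NP-hard even for unit capacities. Their proof rests on the strong NP-completeness of a number partitioning problem. We derive the theorem directly from satisfiability, without encoding anything in numbers. The network is the incidence graph of the formula together with a source and a sink, all durations are 1, 2 or 3, and the time horizon is 7. As in the original formulation, flow does not wait at intermediate nodes. A separate short reduction covers the variant with waiting.

**Keywords:** Bridge Capacity, Integer Dynamic Flow, Strong NP-Hardness, Satisfiability

## 1 Introduction

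Dynamic network flows describe movement that takes time, such as the evacuation of a region along its roads. In the classical model a capacity limits how much flow may enter an arc per time step, and Ford and Fulkerson [FF58] showed how to compute a maximum dynamic flow in polynomial time. For a bridge, the critical quantity is instead the load it carries. Melkonian [Mel07] introduced the corresponding flow problem as the *Bridge Problem* (BP). Kinscherff and Hamacher [KH17, Theorem 1] proved that the integer pure BP, in which every arc is a bridge, is strongly NP-hard even for unit capacities. The purpose of this paper is a simpler proof of their theorem.

We work in discrete time on a network $G=(V,A)$ with source $s$, sink $d$, positive integer durations $\tau(a)$ and time horizon $T$. An *integer dynamic flow* specifies the number $f(a,t)\in\mathbb{Z}_{\ge 0}$ of units entering arc $a$ at time $t\in\{0,\dots,T-\tau(a)\}$, and we put $f(a,t)=0$ for all other $t$. There is no waiting, that is,

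$$\sum_{a\in\delta^-(v)} f(a,t-\tau(a))=\sum_{a\in\delta^+(v)} f(a,t)\qquad \forall v\in V\setminus\{s,d\},\ t\in\{0,\dots,T\}, \tag{1}$$

where $\delta^-(v)$ and $\delta^+(v)$ are the sets of arcs into and out of $v$.

All networks below are acyclic, with no arc into $s$ or out of $d$. A flow therefore splits into single units that travel along $s$-$d$ paths, and its *value* is the number of these units. (The program in [KH17] also admits units that are still under way at time $T$. They add nothing to the value and can be deleted.)

In Section 2 we define the pure BP, review earlier results and give the new proof. The only complexity result it uses is the NP-completeness of satisfiability of formulas in conjunctive normal form (SAT) [Coo71]. Section 3 is a supplement on flows with waiting and is not needed for the main theorem.

## 2 The Integer Pure Bridge Problem

Given bridge capacities $u_B:A\to\mathbb{N}$, the *integer pure BP* asks for an integer dynamic flow of maximum value subject to

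$$\sum_{t'=t}^{t+\tau(a)-1} f(a,t')\le u_B(a)\qquad \forall a\in A,\ t\in\{0,\dots,T-\tau(a)\}. \tag{2}$$

The decision version asks whether a value of at least $M$ can be reached. For unit capacities, (2) says that *any two units using an arc $a$ enter it at least $\tau(a)$ time steps apart*. The following example contains the idea of the proof.

**Example 1**
Suppose that an arc with capacity 1 and duration 2 can be entered only at times $t$, $t+1$ and $t+2$. It carries two units only if they enter at $t$ and $t+2$. A unit entering at $t+1$ excludes both. The arc thus offers a choice between two outer time slots and one middle slot. Likewise, a Boolean variable with two unnegated occurrences and one negated occurrence offers a choice between satisfying two clauses and satisfying one other clause.

Melkonian [Mel07] established weak NP-hardness of the BP, and Dressler and Skutella [DS11] gave an approximation scheme for fractional flows. The strong NP-hardness proof in [KH17] adapts an idea of Papadimitriou, Serafini and Yannakakis [PSY93]. It starts from the three-set form of 3-Partition, known as Numerical 3-Dimensional Matching, and turns the given numbers into durations. This last step is short, but it needs the number problem to be *strongly* NP-complete. The standard proof of that fact passes from SAT to 3-Dimensional Matching and then encodes triples in the digits of polynomially bounded integers [GJ79, Section 4.2 and Problem SP16]. Our proof removes this whole chain. It also replaces the size estimate and the averaging argument of [KH17] by a check at a single clause.

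Klinz and Woeginger [KW98] classify the complexity of the closely related model with *dedicated arcs*, which are blocked for as long as a transmission lasts. Their classification includes constant time horizons. We have not been able to consult its proofs, and we claim no priority for hardness at a constant horizon as such. Reductions from satisfiability to packing paths of constant length also appear in Itai, Perl and Shiloach [IPS82]. The preprocessing at the start of our proof is the standard one of Tovey [Tov84].

**Theorem 1**
*The integer pure BP (without waiting) is strongly NP-hard for unit capacities. This holds even if $T=7$ and all durations lie in $\{1,2,3\}$.*

*Proof.* We reduce from SAT. We may assume that every variable occurs at most twice unnegated and at most once negated. Indeed, if a variable has $k\ge2$ occurrences, replace them by new variables $x_1,\dots,x_k$ and force these to be equal by the clauses $(\bar x_1\vee x_2),\dots,(\bar x_k\vee x_1)$. Each variable now occurs at most twice with one sign and at most once with the other. Exchanging a variable with its negation where necessary gives the stated form.

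Let the formula have $m$ clauses. The nodes of the network are $s$, $d$, the variables $x$ and the clauses $C$. The arcs have unit capacity and are as follows.

| arc | present for | duration |
|---|---|---|
| $(s,x)$ | every variable $x$ | 2 |
| $(x,C)$ | $x\in C$ | 1 |
| $(x,C)$ | $\bar x\in C$ | 2 |
| $(s,C)$ | every clause $C$ | 3 |
| $(C,d)$ | every clause $C$ | 2 |

Set $T=7$ and $M=2m$.

First, suppose that the formula has a satisfying assignment, and let every clause choose one of its true literals. Each clause is sent one unit through the variable it has chosen.

- A true variable is chosen at most twice. Its units leave $s$ at distinct times from $\{0,2\}$ and reach their clauses at time 3 or 5.
- A false variable is chosen at most once. Its unit leaves $s$ at time 1 and reaches its clause at time 5.

Send a second unit to each clause $C$ along $(s,C)$, so that it arrives at the other one of the times 3 and 5. Both units continue to $d$ and arrive by time 7. Only arcs $(s,x)$ and $(C,d)$ are used more than once, and their entry times are two steps apart. Hence the flow is feasible and has value $2m$.

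Conversely, suppose that a feasible flow has value at least $2m$. Declare

$$x \text{ false}\iff \text{a unit enters } (s,x) \text{ at time } 1 .$$

No unit reaches a clause $C$ before time 3, so $(C,d)$ can be entered only at times 3, 4 and 5. By Example 1, each of these $m$ arcs must carry exactly two units, and they reach $C$ at times 3 and 5. They cannot both come along $(s,C)$, because this arc has duration 3. So one of them comes through a variable $x$.

- If it uses the arc for $x\in C$, it entered $(s,x)$ at time 0 or 2. Then no unit enters $(s,x)$ at time 1, and $x$ is true.
- If it uses the arc for $\bar x\in C$, it needs four steps to reach $C$ and must be the unit arriving at time 5. Then it entered $(s,x)$ at time 1, and $x$ is false.

In both cases $C$ is satisfied.

The construction takes polynomial time, and its only non-constant number is $M=2m$. The problem is therefore strongly NP-hard. $\square$

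## 3 The Integer Pure Bridge Problem with Waiting

The reduction in [KH17] remains valid if units may wait at intermediate nodes, whereas the proof above uses (1) to read off departure times. For completeness we treat waiting as well, again with constant durations. Here we borrow the averaging step of [KH17].

We start from 3-Dimensional Matching, which is NP-complete [Kar72, GJ79]. Given disjoint sets $X,Y,Z$ of size $n$ and a set of triples $R\subseteq X\times Y\times Z$, it asks whether some $n$ triples of $R$ cover $X\cup Y\cup Z$.

**Theorem 2**
*If waiting is allowed, the integer pure BP is strongly NP-hard for unit capacities. On networks with parallel arcs this holds even if $T=11$ and all durations are at most 5.*

*Proof.* We may assume that every element lies in a triple. Put $i(e)=0,1,2$ for $e$ in $X,Y,Z$, respectively. Let $b(e)=1$ for $e\in X\cup Z$. For $e\in Y$, let $b(e)$ be one less than the number of triples containing $e$.

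The nodes are $s$, $d$, a further node $h$, the elements and the triples. We add the following arcs of unit capacity:

- for each element $e$, $b(e)$ *first arcs* $(s,e)$ of duration $3+i(e)$ and $b(e)$ *last arcs* $(h,d)$ of duration $5-i(e)$;
- for each triple $r$, an arc $(e,r)$ of duration 1 from each of its elements $e$, and an arc $(r,h)$ of duration 2.

Set $T=11$ and $M=\sum_e b(e)$.

First, let $R'$ be a cover by $n$ triples, so that each element lies in exactly one of them. Through each $e\in X\cup Z$ we send one unit to its triple in $R'$. Through each $e\in Y$ we send one unit to each of its $b(e)$ triples outside $R'$. Every unit starts at time 0, never waits, and has its own first and last arc among those added for $e$. It thus reaches $d$ at time 11. The arc $(r,h)$ is entered at times 4 and 6 if $r\in R'$, and only at time 5 otherwise. All other arcs are used at most once. The flow is feasible and has value $M$.

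Conversely, consider a feasible flow of value at least $M$. A first arc can be entered only at times $0,1,2$, and a last arc only at times $6,7,8$. These arcs have duration at least 3, so each carries at most one unit. As there are $M$ of either kind, each carries exactly one. The $M$ units therefore spend

$$\sum_e b(e)\bigl((3+i(e))+1+2+(5-i(e))\bigr)=11M$$

time steps on arcs in total. Since $T=11$, every unit starts at time 0 and never waits.

Consequently, a unit passing through $e$ and $r$ enters $(r,h)$ at time $4+i(e)$. By Example 1, a unit from $Y$ shares its triple with no other unit. For each $e\in Y$, exactly one triple containing $e$ is thus left free of units from $Y$. These $n$ triples cover $Y$. They carry the units of all elements of $X\cup Z$, so they cover $X\cup Z$ as well. $\square$

## 4 Conclusion

The strong NP-hardness of the integer pure bridge problem comes down to one local effect: on a unit bridge of duration 2, a single unit can displace two others. Using this effect once per variable and once per clause gives a direct reduction from SAT with time horizon 7. The construction of [KH17] retains a benefit beyond the statement of their theorem, since it produces series parallel networks on four nodes, with unbounded durations. Our networks are in general not series parallel, but their durations and time horizon are fixed.

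## References

[Coo71] S. A. Cook. The complexity of theorem-proving procedures. In *Proceedings of the Third Annual ACM Symposium on Theory of Computing*, pages 151–158, 1971.

[DS11] D. Dressler and M. Skutella. An FPTAS for flows over time with aggregate arc capacities. In *Approximation and Online Algorithms*, LNCS 6534, pages 106–117, 2011.

[FF58] L. R. Ford Jr. and D. R. Fulkerson. Constructing maximal dynamic flows from static flows. *Operations Research*, 6(3):419–433, 1958.

[GJ79] M. R. Garey and D. S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness.* W. H. Freeman, 1979.

[IPS82] A. Itai, Y. Perl, and Y. Shiloach. The complexity of finding maximum disjoint paths with length constraints. *Networks*, 12(3):277–286, 1982.

[Kar72] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum Press, 1972.

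[KH17] A. Kinscherff and H. W. Hamacher. An integer network flow problem with bridge capacities. Report in Wirtschaftsmathematik 163, Technische Universität Kaiserslautern, 2017.

[KW98] B. Klinz and G. J. Woeginger. One, two, three, many, or: complexity aspects of dynamic network flows with dedicated arcs. *Operations Research Letters*, 22:119–127, 1998.

[Mel07] V. Melkonian. Flows in dynamic networks with aggregate arc capacities. *Information Processing Letters*, 101(1):30–35, 2007.

[PSY93] C. H. Papadimitriou, P. Serafini, and M. Yannakakis. Computing the throughput of a network with dedicated lines. *Discrete Applied Mathematics*, 42:271–278, 1993.

[Tov84] C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics*, 8(1):85–89, 1984.
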